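# Meeting Size and Convergence in Endogenous Networks: Payoffs of Any Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-player dynamic of Badev (2017), one of $n$ players at a time revises her behavior together with $k-1$ friendships. I study its mixing time for identical players and undirected links, when the potential is any fixed combination of subgraph counts on the dense scale, with coefficients of any sign and size. The answer is given by the equilibria of a limit game, under nondegeneracy conditions which include that they use finitely many strategies. (a.) With $k=n$, mixing takes polynomial time if the limit game has one evolutionarily stable equilibrium. If it has several, mixing takes $e^{\Theta(n^2)}$ periods for every $k$. (b.) If the only such equilibrium sorts players into roles with different friendship patterns, mixing takes $e^{\Theta(n-k)}$ periods, up to polynomial factors. (c.) With $k/n\to\kappa$, mixing is polynomial if only one population and one individual strategy withstand revisions of a fraction $\kappa$ of the links, and at least exponential if two do so strictly. The case $k=2$ gives a mixing criterion for exponential random graphs without sign restrictions.

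**JEL Codes:** C63, C73, D85
*Keywords:* Social Networks, Logit Dynamics, Mixing Time, Multiplicity.

## 1 Introduction

A person who would gain from changing both her habits and her friends may lose from changing either alone. How much of her social life she can reconsider at once therefore affects where a society comes to rest and how long it stays there.

Badev (2017) formalizes this idea in the *$k$-player dynamic* ($k$-PD). Each period one player meets $k-1$ others and makes a logit choice over her action and her links to them. The stationary distribution does not depend on $k$. It serves as the model's likelihood and as the basis for its policy experiments, and both uses require that the dynamic gets close to it.

Bhamidi, Bresler and Sly (2011) showed that chains which revise $o(n)$ links at a time can need exponentially many periods. Badev proposes large meetings as a remedy. He computes the spectral gap when the potential is constant and describes the general case as out of reach.

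This paper treats potentials built from arbitrary subgraph counts. Payoffs may combine conformity, clustering, congestion and the rivalry for friends that Badev finds in the data. I define a notion of $\kappa$-stability in a limit game with a continuum of players, and show that it governs convergence. When the stable objects are nondegenerate, there are three obstacles.

1. *Several evolutionarily stable equilibria.* A positive fraction of society has to move together. This takes $e^{\Theta(n^2)}$ periods whatever $k$ is, and it is the only obstacle when $k=n$.
2. *Roles.* The unique evolutionarily stable equilibrium may give identical players different friendship patterns. Every link left out of a meeting then ties a player to her old role. Convergence takes $e^{\Theta(n-k)}$ periods up to polynomial factors, so it is polynomial exactly when $n-k=O(\log n)$.
3. *Traps.* A population, or a single player, may be stable against revisions of a fraction $\kappa$ of the links but not against larger ones. Such traps cost exponential time and disappear once $k/n$ is large enough.

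In the edge–triangle model with strong clustering, there is a range of link costs where local chains are exponentially slow and meetings of a fixed fraction of the population give polynomial mixing. Under strong rivalry, no meeting size helps.

Without complementarities there is no monotone coupling, and the proof has three other parts. First, a distribution that is almost unchanged by the dynamic sits on $\kappa$-stable populations. This excludes saddle points as well as nonequilibrium states. Second, near a nondegenerate population the link dynamic agrees with an artificial, nonreversible dynamic which contracts gradients everywhere. Third, the return to switching roles can be computed with bounded error, although it is a difference of terms of order $n$.

I verify the nondegeneracy conditions in the applications, but do not prove that they are generic. Time is counted in meetings, and the degree of the polynomials is not estimated.

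### Related literature

The closest work is Bhamidi, Bresler and Sly (2011). They assume that all subgraphs other than the edge have nonnegative coefficients. Away from critical parameters, they prove that single-link updates mix in $\Theta(n^2\log n)$ or in $e^{\Omega(n)}$ steps, according to the number of stable fixed points of a scalar map. Their upper bound is sharper than mine where both apply.

Under the same sign restriction, Bresler, Nagaraj and Nichani (2024) prove rapid approximate mixing from a good start. They also find traps involving a single vertex, and this is why Theorem 1 counts individual strategies as well as populations. For coefficients of both signs, the general results I know require weak interactions (e.g. Sinulis, 2018). Fang, Liu and Wang (2026) study the two-star model with a fixed number of edges. In a model of teams, Badev (2026) shows that larger nested meetings weakly increase the spectral gap for every potential.

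The limit objective comes from Chatterjee and Varadhan (2011) and Chatterjee and Diaconis (2013). Mele (2017) brought it to strategic network formation. Almost stationary distributions are studied by Liu et al. (2024) and Jayakumar et al. (2024). The first half of Lemma 1 follows Chatterjee (2007), and the gradient estimate in Lemma 4 is a discrete form of the method of Bakry and Émery (1985).

Section 2 gives the model and the theorems, and Section 3 applies them. Proofs are in the appendix.

## 2 A Model of Links and Actions

### 2.1 Players and preferences

A state $S=(a,g)$ consists of actions $a_i\in\{0,1\}$ and links $g_{ij}=g_{ji}\in\{0,1\}$. Links are mutual, as in Badev (2021), whereas the 2017 paper uses directed nominations.

A *motif* $F$ is a finite simple graph with some vertices marked. Let $N(F,S)$ count the injective maps from $F$ to the players which send edges to links and marked vertices to players with action $1$. For finitely many motifs and real coefficients not depending on $n$, the potential is
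$$\mathcal P(S)=\sum_F\beta_F\,n^{2-|F|}N(F,S),\tag{1}$$
where $|F|$ is the number of vertices. A player's payoff is the sum of the terms that involve her. The counterpart of Badev's payoffs is
$$\mathcal P(S)=nv\sum_i a_i+\sum_{i<j}\big(h a_ia_j+wg_{ij}+\phi a_ia_jg_{ij}\big)+\frac qn\sum_{i<j<l}g_{ij}g_{jl}g_{li}.\tag{2}$$

Let $\pi\propto e^{\mathcal P}$ and $2\le k\le n$. In each period of the $k$-PD, a uniformly chosen player $i$ meets a uniformly chosen set $B$ of $k-1$ others. Then $(a_i,(g_{ij})_{j\in B})$ is redrawn from $\pi$, given all other coordinates. The mixing time $\tau_k$ is the first period at which the law of the state is within $1/4$ of $\pi$ in total variation, from every initial state.

### 2.2 Stability in a large population

A *population* $\omega=(a,W)$ consists of measurable maps $a:[0,1]\to\{0,1\}$ and $W:[0,1]^2\to[0,1]$, with $W$ symmetric. Put
$$\Phi(\omega)=\sum_F\beta_F\int\prod_{u\text{ marked}}a(x_u)\prod_{uu'\text{ edge}}W(x_u,x_{u'})\,dx,\qquad \mathcal F(\omega)=\Phi(\omega)+\tfrac12\iint H(W),$$
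where $H(t)=-t\log t-(1-t)\log(1-t)$.

Let $\|D\|_\square=\sup_{|f|,|f'|\le1}|\iint D(x,y)f(x)f'(y)|$. The distance between two populations is the infimum of $\|a-a'\|_1+\|W-W'\|_\square$ over measure-preserving rearrangements. Populations at distance zero are identified. A state is viewed as a population by giving each player a set of measure $1/n$.

A *strategy* $s=(\alpha,r)$ is an action together with link probabilities $r:[0,1]\to[0,1]$. Player $x$ uses $s_x=(a(x),W(x,\cdot))$. Define $\Psi(s;\omega)$ by choosing a vertex $u$ of $F$ in the formula for $\Phi$, replacing $s_{x_u}$ by $s$, and summing over $F$ and $u$. In the finite game, the payoff of $i$ is $n\Psi(s_i;S)+O(1)$. In the limit game, the payoff is
$$U(s;\omega)=\Psi(s;\omega)+\textstyle\int H(r).$$
Primes on $\Psi$ denote derivatives in $r$, and primes on $\Phi$ derivatives in $W$. Let $\Lambda(t)=1/(1+e^{-t})$.

A bounded function is *admissible* if it is measurable for the $\sigma$-field generated by $a$ and the functions $W\zeta=\int W(\cdot,y)\zeta(y)dy$, with $\zeta$ bounded. Thus it treats players with the same strategy alike. A bounded symmetric kernel is admissible if it is measurable for the product $\sigma$-field. By its spectral expansion $W$ is admissible, and hence so is $\Psi'(s;\omega)$.

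**Definition 1.** *For $\kappa\in[0,1]$, a strategy $(\alpha,r)$ is **$\kappa$-stable** against $\omega$ if*
$$r=\Lambda(\Psi'(\alpha,r;\omega)),\tag{3}$$
$$\Psi''(\alpha,r;\omega)[\zeta,\zeta]\le\int\frac{\zeta^2}{r(1-r)}\quad\text{for all admissible }\zeta,\tag{4}$$
*and, for every strategy $(\alpha',r')$,*
$$\Psi\big(\alpha',(1-\kappa)r+\kappa r';\omega\big)+\kappa\!\int\! H(r')\ \le\ \Psi(\alpha,r;\omega)+\kappa\!\int\! H(r).\tag{5}$$
*A population is **$\kappa$-stable** if almost every $s_x$ is $\kappa$-stable against it and*
$$\Phi''[D,D]\le\frac12\iint\frac{D^2}{W(1-W)}\quad\text{for all admissible }D.\tag{6}$$

Conditions (3), (4) and (6) are first- and second-order conditions. Condition (5) is the analogue of Badev's $k$-player Nash stability: revising the action and a random fraction $\kappa$ of the links does not pay. It becomes stronger as $\kappa$ grows, because $H$ is concave. The $1$-stable strategies are the best responses, and $1$-stable populations are Nash equilibria.

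A population is *finite* if $a$ and $W$ are step functions on a finite partition. The cells of the coarsest such partition are its *roles*. I use the same word for their strategies. Admissible then means constant on roles.

**Definition 2.** *A $\kappa$-stable population is **nondegenerate** if it is finite, and (6) and the inequalities (4) of its roles are strict in all nonzero directions. A $\kappa$-stable strategy against it is **strict** if (4) is strict for $\zeta\ne0$, and equality in (5) forces $\alpha'=\alpha$ and $\kappa r'=\kappa r$. A nondegenerate population is **strict** if its roles are.*

Let a nondegenerate population have role shares $\lambda$. By the implicit function theorem, for nearby shares $\lambda'$ the equations (3) for its roles have a unique nearby solution $\omega(\lambda')$ with the same actions. Put $V(\lambda')=\mathcal F(\omega(\lambda'))$.

**Definition 3.** *A $1$-stable population is **regular** if it is nondegenerate, its roles are the only best responses to it, and the Hessian of $V$ on the simplex is nonsingular at $\lambda$. It is **evolutionarily stable** if, in addition, this Hessian is negative definite. With one role, both conditions on the Hessian are vacuous.*

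### 2.3 Speed of convergence

Positive constants $c,C$ may depend on the potential but not on $n$. All bounds are for large $n$.

**Theorem 1** [PARTIAL REVISION]. *Let the potential be of the form (1), and let $k/n\to\kappa\in[0,1]$.*

1. *Suppose there is only one $\kappa$-stable population, it is nondegenerate, and only one strategy is $\kappa$-stable against it. Then $\tau_k=n^{O(1)}$.*
2. *Suppose there are two strict $\kappa$-stable populations, or one against which two strategies are strict. Then $\tau_k\ge e^{\Omega(n)}$.*

A $\kappa$-stable population always exists (Lemma 2). So one of the two cases applies whenever all $\kappa$-stable populations, and all $\kappa$-stable strategies against them, are strict.

At $\kappa=1$ the roles of an equilibrium earn equal payoffs, so an equilibrium with several roles is never strict. The next two results cover this case. The first needs no hypothesis on equilibria.

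**Proposition 1** [COMPARISON AND ANONYMITY]. *For every potential of the form (1):*

1. *$\tau_k\le n^Ce^{C(n-k)}\tau_n$ for all $k$.*
2. *Every eigenfunction of the $n$-PD whose average over permutations of the players is zero has eigenvalue at most $1-c/n$.*

**Theorem 2** [FULL REVISION]. *Let the potential be of the form (1).*

1. *Suppose there are finitely many $1$-stable populations, all regular, and exactly one is evolutionarily stable. Then for all $k$,*
$$\tau_k\le n^Ce^{C(n-k)}.$$
*If the kernel $W$ of that population is not constant, then also $\tau_k\ge c\,e^{c(n-k)}$.*
2. *Suppose some evolutionarily stable population is not the unique maximizer of $\mathcal F$, as happens whenever there are two. Then $e^{cn^2}\le\tau_k\le e^{Cn^2}$ for all $k$.*

### 2.4 Discussion

When the $1$-stable populations are finitely many and regular, the proof shows that at least one is evolutionarily stable. The $n$-PD is then polynomial if and only if there is exactly one. Other Nash equilibria do not slow it beyond polynomial time.

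An equilibrium with several roles can be realized by exponentially many assignments of players to roles. Single-link updates take exponential time to leave any one of them. Theorem 2 says that full revision mixes over all of them in polynomial time.

## 3 Applications

The applications use (2). When $h=\phi=0$ and $v<0$, the links evolve on their own and follow the edge–triangle exponential random graph model. For $k=2$ they follow its Glauber dynamics.

### A. Clustering

**Corollary 1.** *Let $h=\phi=0$, $v<0$ and $w=-\vartheta q$, with $\frac12<\vartheta<1$. Let $k/n\to\kappa\ne2(1-\vartheta)$, and let $q$ be large given $\vartheta$ and $\kappa$. Then $\tau_k=n^{O(1)}$ if $\kappa>2(1-\vartheta)$, and $\tau_k=e^{\Theta(n)}$ if $\kappa<2(1-\vartheta)$.*

Here a nearly complete network sustains itself link by link, although each member would gain from leaving it altogether. Large meetings remove the exponential delay, as Badev proposed.

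### B. Rivalry

**Corollary 2.** *Let $h=\phi=0$, $v<0$, $q<0$ and $\bar p=\Lambda(w)$. If $|q|<\max\{8/\bar p,\ 2/\bar p^2\}$, then $\tau_k=n^{O(1)}$ whenever $k/n$ converges. If $|q|$ is large given $w$, then $\tau_k=e^{\Theta(n^2)}$ for all $k$.*

Under strong rivalry, a society with two sides and no friendships within a side has a higher $\mathcal F$ than a homogeneous one. Yet the homogeneous society remains evolutionarily stable at every strength of rivalry.

### C. Smoking

Interpret $a_i=1$ as smoking, and put
$$\gamma_\kappa=h+(1-\kappa)\phi\Lambda(w+\phi)+\kappa\log\frac{1+e^{w+\phi}}{1+e^w}.$$

**Corollary 3.** *Let $q=0$ and $\phi\ne0$.*

1. *If $v<0<v+\gamma_1$, then $\tau_k=e^{\Theta(n^2)}$ for all $k$.*
2. *If $v>0>v+\gamma_1$, then $ce^{c(n-k)}\le\tau_k\le n^Ce^{C(n-k)}$ for all $k$.*
3. *If $v<0$, $v+\gamma_1<0$ and $k/n\to\kappa$, then $\tau_k=n^{O(1)}$ when $v+\gamma_\kappa<0$, and $\tau_k=e^{\Theta(n)}$ when $v+\gamma_\kappa>0$.*

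## 4 Concluding remarks

Badev introduced a family of equilibria and a family of dynamics with a common index. Under the conditions above, the large-population version of the first determines the order of the mixing time of the second, without any complementarity. Whether these conditions are generic remains open. So do the sharp polynomial rates and the cases of directed nominations, heterogeneous players and sparse networks.

## Appendix: Proofs

### A.1 Conventions and standard facts

A sequence is *negligible* if it is $O(n^{-j})$ for every $j$. Sequences may be indexed by any infinite set of values of $n$.

For a link $e$, write $\partial_ef=f|_{g_e=1}-f|_{g_e=0}$, and let $S^e$ be $S$ with $e$ flipped. Then
$$\partial_e(ff')=f(S)\,\partial_ef'+f'(S^e)\,\partial_ef.\tag{7}$$
Put $p_e=\Lambda(\partial_e\mathcal P)$, $\dot p_e=p_e(1-p_e)$ and $J_{ee'}=\partial_e\partial_{e'}\mathcal P$.

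Call a matrix indexed by links *weak* if its entries are $O(1/n)$ when the links meet and $O(1/n^2)$ otherwise. Its absolute row and column sums, and hence its operator norm, are bounded. Counting the copies of motifs through given links shows that $\partial_e\mathcal P$ is bounded, $J$ is weak, and $\sum_{e',e''}|\partial_eJ_{e'e''}|\le C$. Also $\partial_{e'}p_e=\dot p_eJ_{ee'}(1+O(1/n))$.

**(F1) Bottlenecks** (Levin and Peres, 2017, Chapters 7, 12, 13). The transition operator is an average of conditional expectations, so it is reversible and positive semidefinite. As $\min\pi\ge e^{-Cn^2}$, we have $c/\mathrm{gap}_k\le\tau_k\le Cn^2/\mathrm{gap}_k$.

Let $\mathrm{esc}(A)$ be the probability of leaving $A$ in one step from $\pi(\cdot|A)$. If $\pi(A)\le\frac12$, then $\tau_k\ge1/(4\,\mathrm{esc}(A))$. By Cheeger's inequality, any second eigenfunction has a sublevel or superlevel set $A$ with $\pi(A)\le\frac12$ and $\mathrm{esc}(A^c)\le\mathrm{esc}(A)\le\sqrt{2\,\mathrm{gap}_k}$.

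**(F2) Counting lemma** (Lovász, 2012, Chapter 10). Consider an integral over a simple graph with weights on vertices and kernels on edges, all bounded by one. Changing one edge kernel by $D$ changes the integral by at most $\|D\|_\square$.

Thus $\Psi$, $\Psi'$ (in $L^1$), and the forms $\Psi''$ and $\Phi''$ on bounded directions are Lipschitz in the population, uniformly in the strategy. Against a step population, they depend on $r$ only through its cell averages. Also, a bounded kernel has operator norm at most $C\|D\|_\square^{1/4}$, as one sees by counting four-cycles.

**(F3) Compactness.** The space of populations is compact. This is the Lovász–Szegedy theorem (Lovász, 2012, Chapter 9), with the partitions in its proof taken to refine the two action classes. The function $\mathcal F$ is upper semicontinuous (Chatterjee and Varadhan, 2011). I write $S_n\to\omega$ when, after rearrangement, $\|a_n-a\|_1+\|g_n-W\|_\square\to0$.

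**(F4) Weights.** Fix $\eta>0$. By the weak regularity lemma (Frieze and Kannan, 1999), any partition of the players into boundedly many classes has a refinement into boundedly many cells, on which the cell average $\bar S$ is within $\eta$ of $S$. There are $e^{O(n)}$ possible averages. The entropy bound on binomial coefficients therefore gives
$$\log\sum_{S\in A}e^{\mathcal P(S)}\le n^2\big(\max_{S\in A}\mathcal F(\bar S)+C\eta+o(1)\big).$$
Conversely, suppose $A$ has probability tending to one when links are drawn independently according to a step population $\omega$. Then the left side is at least $n^2(\mathcal F(\omega)-o(1))$, by Jensen's inequality. By approximation, this lower bound also holds for the states in any neighborhood of any population $\omega$.

### A.2 Proof of Proposition 1

If a law on a product space is within a factor $K$ of a product law, then $\mathrm{Var}f\le K^2\sum_j\mathbb E\,\mathrm{Var}_jf$. Here $\mathrm{Var}_j$ is the conditional variance over factor $j$. This is the Efron–Stein inequality combined with the bounded perturbation argument of Holley and Stroock (1987). Let $\mathcal E_k(f)$ be the Dirichlet form, that is, the expected conditional variance over a random meeting.

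*Part 1.* Fix a meeting $(i,B)$ and the coordinates not involving $i$. The law of $i$'s coordinates is within $e^{C(n-k)}$ of one in which her $n-k$ links outside $B$ are independent fair coins. Every link is revised with probability at least $n^{-2}$, so its expected conditional variance is at most $n^2\mathcal E_k(f)$. Averaging over meetings gives $\mathcal E_n\le(1+n^3)e^{C(n-k)}\mathcal E_k$. Now use (F1).

*Part 2.* The terms of $\mathcal P$ involving both $i$ and $j$ total $O(1)$. So, given all other coordinates, the coordinates of $i$ and the remaining ones of $j$ are independent up to a bounded factor. The transposition $(ij)$ preserves $\pi$ and the conditioning. Hence
$$\|f-f\circ(ij)\|^2_{L^2(\pi)}\le4\,\mathbb E\,\mathrm{Var}_{\{i,j\}}f\le C(\mathbb E\,\mathrm{Var}_if+\mathbb E\,\mathrm{Var}_jf).$$
The right side averages over pairs to $2C\mathcal E_n(f)$. The random transposition walk has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). So the left side averages to at least $c\|f\|^2/n$ when the symmetrization of $f$ is zero. ∎

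### A.3 Almost stationary play is stable

A law $\mu$ is *almost stationary* if the total variation change caused by a meeting, averaged over meetings, is negligible. It is *link-stationary* if the change caused by redrawing any one link is negligible, uniformly over links.

The first property implies the second. Indeed, the change caused by a link is at most twice that caused by any meeting containing it. For $\mu=\pi(\cdot|A)$, the change caused by an update equals the probability of leaving $A$, because the updated density is still at most $1/\pi(A)$.

**Lemma 1.** *Let $\mu$ be link-stationary. Let $E$ be a set of links at one player and $M=n$, or any set of links and $M=n^2$. Let $\psi_e\in[-1,1]$, $e\in E$, depend only on coordinates outside $E$. Put*
$$X=\frac1M\sum_{e\in E}\psi_e(g_e-p_e),\qquad Y=\frac1M\Big(\sum_{e\in E}\dot p_e\psi_e^2-\sum_{e,e'\in E}\dot p_e\psi_eJ_{ee'}\dot p_{e'}\psi_{e'}\Big).$$
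*For each $\eta>0$, $\mu(|X|>\eta\text{ or }Y<-\eta)$ is negligible, uniformly in $E$ and $\psi$.*

*Proof.* For $e\in E$ we have $|\partial_eX|,|\partial_eY|\le C/M$. Moreover $\sum_{e\in E}\psi_e\dot p_e\partial_eX=Y+O(1/n)$. Redrawing one link at a time gives, for bounded $f$,
$$M\,\mathbb E[Xf]=\mathbb E\sum_{e\in E}\psi_e\dot p_e\partial_ef+\text{negligible}.\tag{8}$$
With $f=X^{2j-1}$, the right side is at most $C_j\mathbb E(|X|+1/M)^{2j-2}$ plus a negligible term. By induction $\mathbb EX^{2j}\le C_jM^{-j}$. So $|X|\le n^{-1/4}$ outside a negligible event.

Next take $f=X\chi(Y)$, where $\chi\in[0,1]$ is Lipschitz, equal to $1$ below $-\eta$ and to $0$ above $-3\eta/4$. The left side of (8) is nonnegative. By (7), the right side is
$$\mathbb E[\chi(Y)(Y+O(1/n))]+O\big(\mathbb E[(|X|+1/M)1_{Y\le-\eta/2}]\big)+\text{negligible}.$$
Hence $\mu(Y\le-\eta)\le C_\eta n^{-1/4}\mu(Y\le-\eta/2)+\text{negligible}$. Iterate any fixed number of times. ∎

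**Lemma 2.** *Let $k/n\to\kappa$ and let $\mu$ be almost stationary. There are sets $T_n$, with $\mu(T_n^c)$ negligible, which have the following property. If $S_n\in T_n$ and $S_n\to\omega$ along a subsequence, then $\omega$ is $\kappa$-stable. Moreover, for any players $i_n$ there are a further subsequence and a $\kappa$-stable strategy $(\alpha,r)$ such that $a_{i_n}=\alpha$ and $\int g_{i_n\cdot}\psi\to\int r\psi$ for all admissible $\psi$.*

*Proof. Step 1: partitions.* For a list $R$ of $z$ players, partition the players by their action and their links to $R$. Let $\Pi$ denote averaging over cells, and regard $g$ as an integral operator.

If $R$ is sampled uniformly, the kernel $z^{-1}\sum_{l\in R}g_{\cdot l}g_{l\cdot}$ is constant on pairs of cells. It estimates $g^2$ with expected Hilbert–Schmidt error at most $z^{-1/2}$. Since $\|(I-\Pi)g\|^2=\|(I-\Pi)g^2(I-\Pi)\|$, we get $\mathbb E\|g-\Pi g\Pi\|_\square\le2z^{-1/4}$. So for every state and every player $i$, some $R$ avoiding $i$ has $\|g-\Pi g\Pi\|_\square\le5z^{-1/4}$. Call such a list *accurate*.

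*Step 2: tests.* Fix $z$. For every $R$, apply Lemma 1 to the links of each $i\notin R$, with $\psi_{ij}$ a function of $a_j$ and of $j$'s links to $R$. Apply it also to all links avoiding $R$, with $\psi_{jl}$ a symmetric function of the same data for $j$ and $l$.

There are polynomially many choices of $(i,R)$, and the functions have finite nets. So outside a negligible set, all these tests satisfy $|X|\le1/z$ and $Y\ge-1/z$.

*Step 3: meetings.* Fix $R$ and $i\notin R$. Classify the outcomes of a meeting $(i,B)$ by the action and the number of links into each cell. There are polynomially many classes. Under the conditional law, those of probability below $e^{-\sqrt n}$ have negligible total mass. By almost stationarity and Markov's inequality, outside a negligible set of states, the current class has conditional probability at least $e^{-\sqrt n}$ for half of the sets $B$.

A fraction $1-o(1)$ of the sets $B$ contain a share $\kappa$ of each cell, and of $i$'s friends in it, up to $o(n)$ players. Take $B$ with both properties, let $R$ be accurate, and put $r_n=\Pi g_{i\cdot}$. By (F2) and Stirling's formula, the class with action $\alpha'$ and cell densities $r'$ in $B$ has log weight
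$$n\Big[\Psi\big(\alpha',(1-\kappa)r_n+\kappa r';S\big)+\kappa\!\int\!H(r')+O(z^{-1/4})+o(1)\Big],\tag{9}$$
up to a common constant. The current class corresponds to $(a_i,r_n)$. So (5) holds for $(a_i,r_n)$ against $S$, with error $O(z^{-1/4})+o(1)$. This extends to all $r'$, since cell averaging raises entropy.

Now let $z$ grow so slowly with $n$ that the exceptional sets remain negligible and all errors tend to zero. This defines $T_n$.

*Step 4: limits.* Let $S_n\in T_n$ tend to $\omega$, and use accurate lists. Then $\Pi\psi\to\psi$ in $L^1$ for $\psi=a$ and for $\psi=W\zeta$. The bounded functions with this property form an algebra closed under bounded limits. So it holds for all admissible functions, and likewise for admissible kernels.

Take $i=i_n$ with a constant action $\alpha$. We have $p_{i\cdot}=\Lambda(\Psi'(\alpha,g_{i\cdot};S_n))+o(1)$. By (F2), this is within $o(1)$ in $L^1$ of the cellwise constant function $\Lambda(\Psi'(\alpha,r_n;\bar S_n))$. The $X$-tests give $\|\Pi(g_{i\cdot}-p_{i\cdot})\|_1\to0$. Therefore, in $L^1$,
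$$r_n=p_{i\cdot}+o(1)=\Lambda(\Psi'(\alpha,r_n;\omega))+o(1).$$

The range of $\Psi'(\cdot\,;\omega)$ is relatively compact in $L^1$, as one sees by approximating $\omega$ with step populations. So $r_n\to r$ in $L^1$ along a subsequence, and (3) and (5) pass to the limit. For admissible $\psi$, we have $\int g_{i\cdot}\psi=\int r_n\psi+o(1)$. The $Y$-test with $\Pi\psi$ gives (4) for $\zeta=r(1-r)\psi$, and hence for all admissible $\zeta$.

Finally, by (F2), the kernel $p$ converges in $L^1$ to the admissible kernel $\Lambda(\Psi'(s_x;\omega)(y))$. The $X$-tests on all links identify this kernel with $W$, and the corresponding $Y$-tests give (6). Along a subsequence, for almost every $x$, the player at $x$ eventually has action $a(x)$, and her row of $p$ tends to $W(x,\cdot)$. By the previous paragraph, $s_x$ is $\kappa$-stable. ∎

Taking $\mu=\pi$ and using (F3) shows that $\kappa$-stable populations exist.

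### A.4 The neighborhood of a nondegenerate population

Fix a nondegenerate $\omega$ with roles $b=1,\dots,m$ and shares $\lambda$. In this section $W$ is the kernel of $\omega(\lambda')$ for some $\lambda'$ near $\lambda$. Put $\sigma=W(1-W)$ and $\langle D,D'\rangle=\frac12\iint DD'/\sigma$.

For a symmetric kernel $D$, the *degrees* of $x$ are the averages of $D(x,\cdot)$ over the roles. Let $\bar D$ be the average of $D$ over pairs of roles. Let $\zeta_x$ be the average of $(D-\bar D)(x,\cdot)$ over each role. Write $D=D_1+D_2$, where
$$D_1(x,y)=\bar D(x,y)+\zeta_x(y)+\zeta_y(x).$$
All degrees of $D_2$ vanish, and $\zeta_x$ averages to zero as $x$ runs over a role. Separate the pairs of edges of a motif into adjacent and disjoint pairs. This gives
$$\begin{aligned}\Phi''[D,D]&=\Phi''[\bar D,\bar D]+\int\Psi''(s_x)[\zeta_x,\zeta_x]\,dx,\\ \langle D,D\rangle&=\langle\bar D,\bar D\rangle+\iint\zeta_x(y)^2/\sigma+\langle D_2,D_2\rangle.\end{aligned}\tag{10}$$
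Nondegeneracy thus gives $\Phi''[D,D]\le(1-c)\langle D_1,D_1\rangle$.

A *labeling* $\ell$ assigns a role to each of the $n$ players. I consider only labelings whose shares $\lambda^\ell$ tend to $\lambda$. Given $\ell$, take $\lambda'=\lambda^\ell$ and arrange $W$ according to $\ell$.

Let $\mathcal G_\ell(\varepsilon,\delta)$ be the set of states in which actions agree with labels, all degrees of $g-W$ are at most $\varepsilon$ in absolute value, and $\|g-W\|_\square\le\delta$. Fix a small $\varepsilon$ and then a much smaller $\delta$. Call $\mathcal G_\ell=\mathcal G_\ell(\varepsilon,\delta)$ a *well*, and put $\pi_\ell=\pi(\cdot|\mathcal G_\ell)$.

Statements proved for all sequences of labelings hold uniformly over labelings whose shares are within any given $o(1)$ of $\lambda$.

**Lemma 3.**

1. *Suppose $0\le W+D\le1$, $\|D\|_\square\le\delta$, and all degrees of $D$ are at most $\varepsilon$ in absolute value. Then $\mathcal F(a,W+D)\le V(\lambda')-c\|D\|_2^2$.*
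2. *For each $\eta>0$, $\pi_\ell(\mathcal G_\ell(\eta,\eta))\ge1-e^{-c_\eta n}$. This remains true if the conditions on player $1$ are centered at another strategy that satisfies (3), and (4) strictly.*

*Proof. Part 1.* Expand $\Phi$ in $D$. By (3), its linear term cancels that of the entropy. The entropy leaves $-\frac12\iint\iota(D)$, where $\iota(t)=H(W)+H'(W)t-H(W+t)$ and $\iota''\ge4$.

If $\|D\|_2\ge\varepsilon$, the claim follows because the nonlinear terms of $\Phi$ are $O(\delta)$ by (F2). So let $\|D\|_2\le\varepsilon$, and consider a term with at least three edges carrying $D$.

- If these edges form a star, integrating its leaves bounds the term by $C\varepsilon\|D\|_2^2$.
- Otherwise three of them form a triangle, a path, a two-star with a disjoint edge, or a matching. Cauchy–Schwarz then gives $C\|D\|_2^3$.

Next, $\|D_1\|_\infty\le3\varepsilon$ and $\iota(D)\ge\iota(D_1)+\iota'(D_1)D_2+2D_2^2$. Also $\iota'(D_1)=D_1/\sigma+O(\varepsilon|D_1|)$ and $\langle D_1,D_2\rangle=0$. Hence
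$$\tfrac12\iint\iota(D)\ge(\tfrac12-C\varepsilon)\langle D_1,D_1\rangle+\tfrac12\|D_2\|_2^2.$$
The quadratic term of $\Phi$ is at most $\frac{1-c}2\langle D_1,D_1\rangle$. For small $\varepsilon$ the claim follows.

*Part 2.* Averaging over a partition that refines $\ell$ preserves the constraints of the well. So part 1 and (F4) give $\|g-W\|_\square\le\eta'$ with probability $1-e^{-\Omega(n^2)}$, for any $\eta'>0$. In the variant, omit player $1$ from this step, which changes weights by a factor $e^{O(n)}$.

Fix $i$, and condition on the coordinates not involving her. Suppose they are within $2\eta'$ of $W$ in cut norm. All but $O(\eta'n/\varepsilon)$ other players then have degrees within $\varepsilon/2$ of their targets. Condition also on $i$'s links to the exceptional players.

Her remaining links are restricted only by her own degree constraints. The log weight of a degree vector $r$ is $nU(a_i,r;\omega)$, up to a common constant and an error that is a vanishing fraction of $n$ as $\eta'\to0$. By (3) and the strict form of (4), the target is the unique maximizer of $U$ in the $\varepsilon$-box. Take $\eta'$ small given $\eta$, and sum over $i$. ∎

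**Lemma 4.**

1. *Let $\mu$ be link-stationary, with $\mu(\mathcal G_\ell(\eta,\eta)^c)$ negligible for every $\eta>0$. Then $\|\mu-\pi_\ell\|_{TV}$ is negligible.*
2. *For a bounded number of distinct links, $\mathbb E_{\pi_\ell}\prod g_e=\prod W_e+O(1/n)$.*

*Proof.* By Lemma 3, $\pi_\ell$ itself satisfies the hypotheses of part 1. Freeze the actions at those of $\ell$, and write $D=g-W$.

*Step 1: for each $\eta>0$, $\max_e|p_e-W_e|\le\eta$ outside a $\mu$-negligible set.* By (F2), every row of $p$ is close in $L^1$ to the same row of $W$. Apply Lemma 1 to the links $il$, $l\ne j$, with $\psi_{il}=g_{jl}1_{\ell(l)=b}$. It follows that every pair $i,j$ has nearly the number of common friends in each role that $W$ predicts.

In $\partial_{ij}\mathcal P$, use (F2) to replace $g$ by $W$ on all edges not touching $i$ or $j$. What remains depends only on these numbers of common friends and on the degrees of $i$ and $j$. Equation (3) finishes the step.

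*Step 2: an artificial dynamic.* Let $L_0$ be the self-adjoint operator representing $\Phi''$ on role-constant kernels, for $\langle\cdot,\cdot\rangle$. For $x$ in role $b$, let $L_b$ represent $\Psi''(s_x)$ on role-constant functions, for the inner product $\int\zeta\zeta'/\sigma(x,\cdot)$. These operators act on spaces of fixed dimension and have eigenvalues at most $1-c$. By (10), the operator representing $\Phi''$ on all kernels is
$$LD(x,y)=L_0\bar D(x,y)+\xi_x(y)+\xi_y(x),\tag{11}$$
where $\xi_x$ is $L_b\zeta_x$ minus its average over $x$ in role $b$.

Let $\mathrm{cl}_t$ be smooth and equal to the identity on $[-t,t]$, with derivative in $[0,1]$ that vanishes outside $[-2t,2t]$. Modify $L_0$ and each $L_b$ by applying $\mathrm{cl}_{t_0}$ to every coordinate in an orthonormal eigenbasis, before multiplying by the eigenvalue. Let $\Gamma(D)$ be (11) with these modified maps.

Then $\|\Gamma\|_\infty\le Ct_0$, and $\Gamma(D)=LD$ when all degrees of $D$ are small enough. The derivatives of the modified maps are self-adjoint with eigenvalues at most $1-c$. So (10) gives, at every point and in every direction $D'$,
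$$\langle D',d\Gamma\,D'\rangle\le(1-c)\langle D',D'\rangle.\tag{12}$$

For $e=ij$, let $\Delta_e$ be the maximum of $\|D\|_\square$ and the absolute degrees of $i$ and $j$ in $D$. Put $\chi_e=\min\{1,(2-\Delta_e/t_1)_+\}$ and
$$\rho_e=p_e-W_e-(LD)_e,\qquad \tilde p_e=W_e+\Gamma(D)_e+\chi_e\,\mathrm{cl}_{t_2}(\rho_e).$$
The constants $t_0,t_1,t_2$ are chosen small, in this order. Then $\tilde p_e\in[c,1-c]$ everywhere. By Step 1, $\tilde p=p$ outside a $\mu$-negligible set.

*Step 3: its Jacobian.* The matrix $(\partial_{e'}\tilde p_e)$ is weak. I claim that at every state, and for every vector $y$,
$$\sum_{e,e'}\frac{y_e\,(\partial_{e'}\tilde p_e)\,y_{e'}}{\sigma_e}\le(1-c')\sum_e\frac{y_e^2}{\sigma_e},\qquad c'>0.\tag{13}$$
Replacing differences by derivatives in the smooth functions costs $O(1/n)$ in operator norm. So (12) handles $\Gamma$. By (7), the last term of $\tilde p$ contributes two matrices.

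One has entries bounded by $2t_2|\partial_{e'}\chi_e|$. Its norm is at most $Ct_2/t_1$.

The other is $\chi_e\,\mathrm{cl}'_{t_2}(\rho_e)\,\partial_{e'}\rho_e$. In its nonzero rows, $\Delta_e\le2t_1$ and $|p_e-W_e|\le Ct_1$. Up to $O(1/n)$ in norm, the matrix of $L$ is $\sigma_eJ_{ee'}(W)$, where $J$ is extended multilinearly. It therefore suffices to bound $J(g)-J(W)$ on these rows.

- The entries for disjoint links are $n^{-2}$ times a bounded kernel on pairs. Test this kernel against two functions of pairs, placed on the two differentiated edges. By (F2), its cut norm is $O(t_1)+o(1)$.
- The entries for links meeting at $i$ are $n^{-1}$ times a bounded kernel in the other two endpoints. Only players $i$ with degrees at most $2t_1$ in $D$ occur. Replace $g$ by $W$ first on the edges not touching $i$, and then on the remaining edges at $i$, using her degrees. Again the cut norm is $O(t_1)+o(1)$.

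Each link belongs to only two of the latter blocks. So by (F2) the total operator norm is $O(t_1^{1/4})+o(1)$. This proves (13).

*Step 4: gradient contraction.* Consider the continuous-time chain with generator $\mathcal Lf=\sum_e(\tilde p_e-g_e)\partial_ef$. Each link flips at a rate between $c$ and $1$. By (7),
$$\partial_e\mathcal Lf=\mathcal L\partial_ef-\partial_ef+\sum_{e'}(\partial_e\tilde p_{e'})\,\partial_{e'}f(S^e).$$
Let $u=e^{t\mathcal L}f$ and $G=\sum_e\sigma_e(\partial_eu)^2$. Note that $\partial_{e'}u(S^e)=\partial_{e'}u\pm\partial_e\partial_{e'}u$ and $\sum_{e'}(\partial_e\tilde p_{e'})^2\le C/n$. Apply (13) with $y_e=\sigma_e\partial_eu$, and put $K=\sum_{e,e'}(\partial_e\partial_{e'}u)^2$. We obtain
$$\Big(\frac{d}{dt}-\mathcal L\Big)G\le-2c'G+Cn^{-1/2}\sqrt{GK}-cK\le-c'G.$$
By the maximum principle, $\max G_t\le e^{-c't}\max G_0$.

At time $\log^2n$, the chain is therefore within negligible distance of its stationary law $\tilde\pi$, from any start. The signed measure $\mu\mathcal L$ has negligible mass, by link-stationarity and Step 2. So $\mu$ is within negligible distance of $\tilde\pi$. The same holds for $\pi_\ell$, which proves part 1.

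*Step 5: moments.* We have $-\frac d{dt}\mathbb E_{\tilde\pi}u^2\le C\,\mathbb E_{\tilde\pi}G$, so $\mathrm{Var}_{\tilde\pi}f\le C\max\sum_e(\partial_ef)^2$. Thus $\partial_e\mathcal P$ and $p_e$ have variance $O(1/n)$ under $\pi_\ell$.

In $\mathbb E\prod g_e$, replace each $g_e$ in turn by $p_e$. Each replacement costs $O(1/n)$, by link-stationarity and $|\partial_ep_{e'}|\le C/n$. Hence
$$\mathbb E\prod g_e=\prod\mathbb Ep_e+O(1/n),\qquad \mathbb Ep_e=\Lambda(\mathbb E\,\partial_e\mathcal P)+O(1/n).$$
By symmetry, $\mathbb Ep_e$ depends only on the two labels. By these identities it solves the finite system (3), at shares $\lambda^\ell$, with error $O(1/n)$. It is within $o(1)$ of the solution $W$, where the Jacobian $I-L_0$ is invertible. So $\mathbb Ep_e=W_e+O(1/n)$. ∎

**Lemma 5.** *Let $k/n\to\kappa$ and let $\mu$ be almost stationary. Suppose there are finitely many $\kappa$-stable populations, each nondegenerate and with no $\kappa$-stable strategy other than its roles. Then there is $\eta_n\to0$ such that, outside a negligible set, the state lies in some $\mathcal G_\ell(\eta_n,\eta_n)$ of one of these populations, with $\|\lambda^\ell-\lambda\|_\infty\le\eta_n$.*

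*Proof.* By (F3), it suffices to consider $S_n\in T_n$ tending to one of the populations. By Lemma 2, every player has the action of some role, and its degrees up to a uniform $o(1)$. Label her with that role. Convergence in cut norm implies that labels and positions agree outside a set of measure $o(1)$. ∎

### A.5 Proof of Theorem 1

*Part 1.* All players in the stable population use the same strategy, so there is one role and one labeling. Suppose $\tau_k$ is not polynomially bounded. By (F1), along a subsequence there are sets $A$ for which $\pi(\cdot|A)$ and $\pi(\cdot|A^c)$ are both almost stationary. By Lemmas 5 and 4, both are within negligible distance of $\pi_\ell$. This is impossible, since their supports are disjoint.

*Part 2.* Take a well of a strict population, with player $1$ centered at any strict strategy. By Lemma 3, a state drawn from $\pi_\ell$ is within $\eta$ of all its targets with probability $1-e^{-\Omega(n)}$.

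By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the next meeting $(i,B)$ contains a share $\kappa$ of each role, and of $i$'s friends in it, up to $\eta n$ players. The classes of outcomes then have log weights as in (9), with $i$'s target $r$ in place of $r_n$. The error in the bracket vanishes with $\eta$.

By strictness and compactness, a class that changes the action, or has $\kappa\|r'-r\|_\infty\ge\varepsilon/2$, loses a fixed positive amount in (5). The cut norm and the other players' degrees change by $O(1/n)$. So for small $\eta$, the well has escape probability $e^{-\Omega(n)}$.

The hypothesis gives two such wells, which are disjoint for small $\varepsilon$ and $\delta$. One has $\pi$-mass at most $\frac12$, and (F1) applies. ∎

### A.6 Proof of Theorem 2

**The upper bound in part 1.** By Proposition 1, it suffices to treat $k=n$. Suppose the gap is negligible along a subsequence. By Proposition 1, some second eigenfunction is invariant under permutations of the players. So (F1) gives invariant sets $A$ and $A^c$ with negligible escape probabilities.

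Fix a labeling $\ell^*$ of the evolutionarily stable population whose shares are within $1/n$ of its own. I show that $\pi_{\ell^*}(A)\to1$. The same argument applies to $A^c$, which is a contradiction. Let $\mu=\pi(\cdot|A)$, and take $\eta_n\ge n^{-1/2}$ as in Lemma 5.

*Step 1: wells are equal or disjoint.* If two wells meet, their target kernels are within $2\delta$ in cut norm and their actions agree. Distinct roles differ in their action or in some degree. So, for small $\delta$, the two partitions match except on a fraction of players that vanishes with $\delta$.

There are finitely many populations, so the matching of roles preserves shares, actions and link probabilities exactly. For small $\varepsilon$, the degree constraints then force every player to have matching labels. Thus the wells coincide, and a well has at most $m!$ labelings.

For a vector $N$ of role counts, let $\mathcal G_N$ be the union of the wells with these counts. Put $Z_N=\binom nN\pi(\mathcal G_\ell)$. This is within a factor $m!$ of $\pi(\mathcal G_N)$.

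*Step 2: if $\mu(\mathcal G_N)\ge n^{-C}$, then $\pi_\ell(A^c)$ is negligible.* Under $\mu(\cdot|\mathcal G_N)$, the state is within $\eta_n$ of the targets of its well outside a negligible set, by Lemma 5 and Step 1. The sum over links of the probabilities of leaving $A$ or the well in one link update is then negligible too.

By invariance, these quantities are the same for each $\mu(\cdot|\mathcal G_\ell)$. So Lemma 4 applies to $\mu(\cdot|\mathcal G_\ell)$, which is supported on $A$.

*Step 3: switching one role.* Let $\ell'$ be $\ell$ with player $i$ moved from role $b$ to $b'$, and let $N'$ be its counts. Let $U_b$ be the payoff of role $b$ in $\omega(N/n)$. By the envelope theorem, $U_{b'}-U_b$ is the derivative of $V$ in the direction of this move. Call $\theta=n(U_{b'}-U_b)$ the *gain* of the move.

Let $Q_b$ be the law of $i$'s coordinates with the action of role $b$ and independent links of probabilities $W_{b,\ell(j)}$. Draw $S\sim\pi_\ell$, and obtain $S'$ by replacing $i$'s coordinates $s_i$ with a draw $s_i'\sim Q_{b'}$. Put
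$$\Theta=\log\frac{\pi(S')\,Q_b(s_i)}{\pi(S)\,Q_{b'}(s_i')}.$$
Then $|\Theta|\le Cn$, and $S'\in\mathcal G_{\ell'}$ with probability $1-e^{-\Omega(n)}$.

The variable $\Theta$ is a polynomial of bounded degree in the links, and its absolute coefficients total $O(n)$. By part 2 of Lemma 4, $\mathbb E\Theta=\theta+O(1)$. Summing over $s_i$ shows that $\mathbb E[e^\Theta1_{S'\in\mathcal G_{\ell'}}]\le\pi(\mathcal G_{\ell'})/\pi(\mathcal G_\ell)$. So Jensen's inequality gives
$$Z_{N'}\ge e^{\theta-C}Z_N.\tag{14}$$

Suppose now that $\theta$ is bounded below. Then $\Theta\ge\mathbb E\Theta-1$ with probability at least $c/n$. For sets $E,E'$ of states, put
$$\mathcal O(E,E')=\sum_{y}\min\{\pi(E,\,S_{-i}=y),\ \pi(E',\,S_{-i}=y)\},$$
where $S_{-i}$ denotes the coordinates not involving $i$. We have
$$\frac cn\,\pi(\mathcal G_\ell)\le\pi(\mathcal G_\ell)\,\mathbb E\big[\min(1,e^\Theta)1_{S'\in\mathcal G_{\ell'}}\big]\le\mathcal O(\mathcal G_\ell,\mathcal G_{\ell'}),$$
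and
$$\mathcal O(\mathcal G_\ell,\mathcal G_{\ell'})\le\pi(\mathcal G_\ell\setminus A)+\pi(\mathcal G_{\ell'}\cap A)+\mathcal O(\mathcal G_\ell\cap A,\mathcal G_{\ell'}\setminus A).$$

Sum over the labelings with counts $N$ and $\ell(i)=b$. These are a fraction bounded away from zero of all labelings with counts $N$. By Step 1, the last terms sum to at most $m!\,\mathcal O(A,A^c)$. Since $\min(t,1-t)\le2t(1-t)$, we have $\mathcal O(A,A^c)\le2n\,\pi(A)\,\mathrm{esc}(A)$. Hence, whenever $\pi_\ell(A^c)$ is negligible,
$$\mu(\mathcal G_{N'})\ge\frac cn\,\mu(\mathcal G_N)-\text{negligible}.\tag{15}$$

*Step 4: climbing.* By Lemma 5, some population has counts $N_0$ with $\|N_0/n-\lambda\|_\infty\le\eta_n$ and $\mu(\mathcal G_{N_0})\ge n^{-m}$. Its roles earn equal payoffs, so $\lambda$ is a critical point of $V$.

Choose $K$ so large that a move with gain at least $K$ strictly increases both $V$ and, by (14), $Z_N$. Make such moves as long as possible, stopping if $\|N/n-\lambda\|_\infty$ reaches $2\eta_n$. If no such move is available, then $N$ is within a bounded distance $K'$ of $n\lambda$, because the Hessian of $V$ is nonsingular. There are two cases.

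- If the population is evolutionarily stable, continue to the counts of $\ell^*$ by boundedly many moves.
- Otherwise the Hessian has a positive eigenvalue. Boundedly many moves reach a point where $V$ exceeds all its values within distance $K'$ of $n\lambda$. Resume climbing from there. The path can now stop only at distance $2\eta_n$.

The additional moves have bounded gains. So along the whole path, gains are bounded below and $Z_N\ge cZ_{N_0}$.

Now argue by induction along the path. If $\pi_\ell(A^c)$ is negligible at $N$, then
$$\mu(\mathcal G_N)\ge\frac{cZ_N}{\pi(A)}\ge c\,\mu(\mathcal G_{N_0})\ge cn^{-m}.$$
By (15), $\mu(\mathcal G_{N'})\ge n^{-m-2}$ at the next point, and Step 2 applies again. This threshold is the same at every step, so errors do not accumulate.

By Lemma 5 and Step 1, $\mu(\mathcal G_N)$ is negligible at distance $2\eta_n$. So the path ends at the counts of $\ell^*$, as required. (With $A$ the whole state space, the argument shows that an evolutionarily stable population exists.)

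**Part 2.** I first show that an evolutionarily stable $\omega$ is a strict local maximum of $\mathcal F$. Let $\omega'$ be within $\delta'$ of $\omega$, where $\delta'$ is much smaller than $\delta$.

All but a fraction $O(\delta'/\varepsilon)$ of the players have the action of their own role, and its degrees within $\varepsilon/2$. Relabel each of the others who is this close to a different role. Let $E$ be the set of those who are close to no role. Since roles are the only best responses, each player in $E$ earns less than a role by at least a constant, against $\omega'$ as well as against $\omega$.

Give the players in $E$ the label and strategy of role $1$, and call the result $\omega''$. Tuples with two points in $E$ have measure $O(|E|^2)$. Therefore
$$\mathcal F(\omega'')-\mathcal F(\omega')=\int_E\big[U(s''_x;\omega')-U(s'_x;\omega')\big]dx+O(|E|^2)\ge c|E|.$$
Part 1 of Lemma 3 applies to $\omega''$ at its shares $\lambda''$. It gives $\mathcal F(\omega'')\le V(\lambda'')\le V(\lambda)$. Equality throughout forces $|E|=0$, $D=0$ and $\lambda''=\lambda$, so $\omega'$ is a rearrangement of $\omega$.

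By hypothesis, some $\omega_1\ne\omega$ has $\mathcal F(\omega_1)\ge\mathcal F(\omega)$. Let $A$ be the set of states in a small ball around $\omega$ that stays away from $\omega_1$. By (F4), both $A$ and $A^c$ have weight at least $\exp(n^2\mathcal F(\omega)-o(n^2))$.

A meeting moves the state by $O(1/n)$, so $A$ can be left only from a closed shell that excludes $\omega$. By (F3) and (F4), this shell has weight at most $\exp(n^2(\mathcal F(\omega)-c))$. Applying (F1) to the lighter of $A$ and $A^c$ gives the lower bound. The upper bound follows from (F1), because every state, and every possible change of one coordinate, has probability at least $e^{-Cn^2}$.

**The lower bound in part 1.** Since $\tau_n$ is polynomial, part 2 shows that the evolutionarily stable $\omega$ is the unique maximizer of $\mathcal F$. By (F3) and (F4), a stationary state is within any fixed distance of $\omega$ with probability $1-e^{-\Omega(n^2)}$.

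Condition on the coordinates not involving players $1$ and $2$. Using only these, label the other players so that their network is close to its target. The action and degrees $(\alpha,r)$ of either player have log weight close to $nU(\alpha,r;\omega)$. So for any fixed $\eta>0$, with probability $1-e^{-\Omega(n)}$, both players have degrees within $\eta$ of those of some role.

Put $f(S)=\|g(g_{1\cdot}-g_{2\cdot})\|_1$, with $g$ acting as an integral operator. On the event above, $f$ is within $O(\eta)$ of one of the numbers $\|W(r_b-r_{b'})\|_1$, where $r_b$ is the row of role $b$. Such a number vanishes only if $r_b=r_{b'}$, because $r_b-r_{b'}$ lies in the range of the symmetric operator $W$.

Let $d$ be the smallest positive one, and let $A=\{f\le d/2\}$. As $W$ is not constant, a positive fraction of pairs of players have equal rows, and a positive fraction have different rows. By exchangeability, $\pi(A)$ is bounded away from $0$ and $1$.

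A meeting of any other player changes $f$ by $O(1/n)$. In a stationary meeting of player $1$ or $2$, the set $B$ is independent of the old state, and also of the new state. The $n-k$ unrevised links are therefore a uniform sample from each of the two rows. By Hoeffding's inequality, the old and new degrees differ by more than $\eta$ with probability at most $Ce^{-c(n-k)}$.

For small $\eta$, the stationary probability of crossing between $A$ and $A^c$ is thus at most $Ce^{-c(n-k)}$. Now (F1) applies. ∎

### A.7 Proofs of the corollaries

For the potential (2),
$$\Psi(\alpha,r;\omega)=\alpha\Big(v+h\!\int\! a+\phi\!\int\! ar\Big)+w\!\int\! r+\frac q2\iint r(x)W(x,y)r(y).$$
In Corollaries 1 and 2, action $1$ is strictly dominated.

*Corollary 1.* Let $\kappa>2(1-\vartheta)$. Taking $r'=0$ in (5) gives $q(\vartheta-1+\kappa/2)\int r\le\log2$ for every stable strategy. Then (3) gives $r\le Ce^{-\vartheta q}$, with $C$ independent of $q$.

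On kernels and strategies this small, the fixed-point equations (3) are contractions in the supremum norm for large $q$. Also (4) and (6) are strict. So part 1 of Theorem 1 applies. In particular it applies at $\kappa=1$, so $\tau_k\le e^{Cn}$ for all $k$ by Proposition 1. This sparse population has a unique best response. By concavity of $H$, it is strict for every $\kappa$.

Let $\kappa<2(1-\vartheta)$. For large $q$, the equation $p=\Lambda(q(p^2-\vartheta))$ has a solution with $1-p\le e^{-cq}$. There (4) and (6) are strict, which suffices if $\kappa=0$.

If $\kappa>0$, any maximizer $r'$ of the left side of (5) is constant, by Jensen's inequality. After division by $q$, that side tends uniformly to $-\vartheta u+u^2/2$, where $u=1-\kappa+\kappa r'$. This convex function has its unique maximum at $r'=1$. So any maximizer is near $1$, where its first-order condition is a contraction with solution $r'=p$. The dense population is therefore strict, and part 2 of Theorem 1 applies. ∎

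*Corollary 2.* Let $p$ be the unique solution of $p=\Lambda(w+qp^2)$. Against the constant kernel $p$, the payoff $U$ is strictly concave in $r$, and $\Psi'',\Phi''\le0$. So this population is evolutionarily stable, and for each $\kappa$ its role is the only $\kappa$-stable strategy.

Any $\kappa$-stable population satisfies $\Lambda^{-1}(W)=w+qW^2$, where $W^2$ is the operator square. Hence $0\le W\le\bar p$. Subtracting the constant kernel $\bar p/2$ shows that $W\succeq-\frac{\bar p}2I$ as an operator. Let $D=W-p$, and let $P$ be the constant kernel $p$. Then
$$\max\{4,1/\bar p\}\|D\|_2^2\le\iint\big(\Lambda^{-1}(W)-\Lambda^{-1}(p)\big)D=q\,\mathrm{tr}(DWD+DPD)\le\frac{|q|\bar p}2\|D\|_2^2.$$
The stated bound on $|q|$ forces $D=0$, and part 1 of Theorem 1 applies.

As $q\to-\infty$, $p\to0$, so the constant population has $\mathcal F\le\frac12(wp+H(p))\to0$. As in Chatterjee and Diaconis (2013), compare it with two equal sides linked only across, with density $\bar p$. That population has $\mathcal F=\frac14\log(1+e^w)>0$. So part 2 of Theorem 2 applies. ∎

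*Corollary 3.* Here $\Psi''=\Phi''=0$, and (3) gives $r=\Lambda(w+\phi\alpha a)$. A stable population is thus determined by its smoking rate $\lambda$. Maximizing over $r'$ in (5) shows that smoking is $\kappa$-stable exactly when $v+\lambda\gamma_\kappa\ge0$, and strict when this inequality is strict.

The payoff advantage of smoking is $v+\lambda\gamma_1$, and $V(\lambda)=v\lambda+\gamma_1\lambda^2/2+\text{const}$.

- In case 1, both $\lambda=0$ and $\lambda=1$ are evolutionarily stable.
- In case 2, the only equilibrium is $\lambda=-v/\gamma_1\in(0,1)$. It is evolutionarily stable and its kernel is not constant.
- In case 3, $\lambda=0$ is the only $1$-stable population. For every $\kappa$ it is strict and has no other stable strategy. If $v+\gamma_\kappa<0$, no other population is $\kappa$-stable. If $v+\gamma_\kappa>0$, then $\lambda=1$ is strict.

The claims follow from Theorems 1 and 2. ∎
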